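\documentclass[smallcondensed]{svjour3}
\usepackage[utf8]{inputenc}
\usepackage{geometry,booktabs,mathtools,amssymb}
\usepackage[hidelinks]{hyperref}

\title{Enforcing Infinite-Step Opacity against a Less Informed Adversary: Undecidability and Exact Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The standard notions of opacity for discrete-event systems are interchangeable for verification, and work on supervisory control therefore often treats current-state opacity alone. We show that the notions separate under control. We study infinite-step opacity for deterministic supervisors and an adversary that knows the supervisor and observes a subset of the events that the supervisor observes. If the plant may have neutral states, which are neither secret nor non-secret, then the existence of a supervisor is undecidable, even with full observation and one controllable event. If controllable events may be unobservable, then it is undecidable even without neutral states. Both results also hold for finite-state supervisors. With no neutral states and all controllable events observable, the problem is 3EXPTIME-complete, and it is 2EXPTIME-complete under full observation. In this last setting we construct, within these bounds, a finite-state maximally permissive supervisor whenever any supervisor exists.
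\end{abstract}

\section{Introduction}
A discrete-event system (DES) is opaque if an adversary who watches it can never be certain of a secret. Current-state opacity protects the present state. Infinite-step opacity also protects every past state, against an adversary who keeps a log and reinterprets it as new events arrive. A supervisor can enforce either property by disabling events. If the adversary knows the supervisor, however, then disabling a string also removes an innocent explanation for other strings, and this may call for further control.

Moulton et al.~\cite{Moulton} study this feedback between control and estimation when the adversary observes no more than the supervisor and every controllable event is observable. They restrict attention to current-state opacity because of the transformations of Wu and Lafortune~\cite{Wu}, and they propose unobservable controllable events as future work. Balun and Masopust~\cite{Balun} extended the transformations to infinite-step opacity. One might therefore expect the control problem to be much the same for all of these notions. A recent overview~\cite{Yin26} takes this view and locates the decidability question in architectures with incomparable observations.

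In this paper we show that undecidability arises even when the observations are nested. Supervisors are deterministic throughout, and the adversary knows the supervisor and observes a subset of its observable events. For infinite-step opacity we prove the following.
\begin{enumerate}
\item The existence of a supervisor is undecidable if the secret and non-secret states need not exhaust the plant, as in the definition of~\cite{Balun}. This holds with full observation and a single controllable event (Theorem~\ref{thm:neutral}).
\item It is undecidable if controllable events may be unobservable, even when every state is secret or non-secret, as in the original definition~\cite{SabooriV}. This holds when the supervisor observes just one event more than the adversary (Theorem~\ref{thm:grid}).
\item If neither feature is present, then it is 3EXPTIME-complete, and 2EXPTIME-complete under full observation. Every solvable instance has a computable finite-state maximally permissive supervisor (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
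\end{enumerate}
For comparison, when controllable events are observable, current-state opacity can be enforced in doubly exponential time, and in singly exponential time under full observation, with or without neutral states.

In the remainder of the paper we define the problem and review earlier approaches, give the two undecidability proofs, present the synthesis algorithm, and prove the matching lower bounds.

\section{Problem Definition and Related Works}

\subsection{Discrete-event systems}
A plant is a deterministic finite automaton (DFA) $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function, $n=|Q|$ states and generated language $L(G)$. The events in $\Sigma_c\subseteq\Sigma$ are controllable. The supervisor observes $\Sigma_s\subseteq\Sigma$ and the adversary observes $\Sigma_a\subseteq\Sigma$. The natural projections onto these alphabets are $P_s$ and $P_a$. We call $P_a(r)$ the \emph{observation} of a string $r$, and write $u\le w$ if $u$ is a prefix of $w$. \emph{Full observation} means $\Sigma_s=\Sigma$.

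A \emph{supervisor}~\cite{RW} is a map $f:\Sigma_s^*\to2^\Sigma$ whose values contain $\Sigma\setminus\Sigma_c$. It is \emph{finite-state} if a finite automaton with outputs computes it. The closed-loop language $L(f/G)$ is the least set that contains $\epsilon$ and contains $r\sigma$ whenever $r\in L(f/G)$, $r\sigma\in L(G)$ and $\sigma\in f(P_s(r))$.

\subsection{The notion of opacity}
Fix disjoint sets $Q_S,Q_{NS}\subseteq Q$ of secret and non-secret states. The remaining states are \emph{neutral}. A string of $L(G)$ is called secret, non-secret or neutral according to the state that it reaches.

\begin{definition}[Raising and covering]
Let $u\le w\in\Sigma_a^*$, and let $r\in L(G)$ have observation $w$. The string $r$ \textbf{raises} the pair $(u,w)$ if it has a secret prefix with observation $u$. It \textbf{covers} $(u,w)$ if it has a non-secret prefix with observation $u$.
\end{definition}

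\begin{definition}[Infinite-step opacity]
A prefix-closed language $K\subseteq L(G)$ is \textbf{infinite-step opaque} if every pair raised by a string of $K$ is covered by a string of $K$. It is \textbf{$k$-step opaque} if this holds for the pairs with $|w|-|u|\le k$, and \textbf{current-state opaque} if it is $0$-step opaque.
\end{definition}

This restates Definitions 5 and 6 of~\cite{Balun}. Neutral states express that the adversary must not be able to rule out $Q_{NS}$ when the truth was $Q_S$. They are also allowed in the definitions of current-state opacity in~\cite{Moulton,Wu}. Without them the property has a simpler form.

\begin{lemma}[Opacity without neutral states]\label{lem:all}
If $Q_S\cup Q_{NS}=Q$, then a prefix-closed $K\subseteq L(G)$ is infinite-step opaque if and only if every pair $(u,w)$ with $u\le w\in P_a(K)$ is covered by a string of $K$.
\end{lemma}
\begin{proof}
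A string of $K$ with observation $w$ has a prefix with observation $u$. That prefix is secret or non-secret, so the string raises or covers $(u,w)$. Conversely, every raised pair has $w\in P_a(K)$. \qed
\end{proof}

\subsection{Enforcing opacity through supervisory control}
\begin{problem}[Infinite-Step Opacity Control Problem]\label{prob}
Given $G$, $Q_S$, $Q_{NS}$, $\Sigma_c$ and $\Sigma_a\subseteq\Sigma_s$, decide whether there is a supervisor $f$ such that $L(f/G)$ is infinite-step opaque. Such an $f$ is a \emph{solution}.
\end{problem}
Covers must belong to the closed loop, which models the adversary's knowledge of $f$. The adversary does not observe the control decisions. A solution is \emph{maximally permissive} if its closed-loop language contains that of every solution.

In our reductions we specify a plant by listing strings, whose prefixes form $L(G)$, and by saying which prefixes are secret and non-secret. All of these sets will be regular, and $G$ is a DFA whose states distinguish them.

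\subsection{Other approaches to the Opacity Control Problem}
Table~\ref{tab} lists the closest results. Dubreil et al.~\cite{Dubreil} solved the current-state problem for $\Sigma_a,\Sigma_c\subseteq\Sigma_s$, and Moulton et al.~\cite{Moulton} revisited it using subobservers. For infinite-step opacity, Saboori and Hadjicostis~\cite{SabooriC} and Xie et al.~\cite{Xie} assume that the supervisor and the adversary observe the same events. The adversary can then reconstruct every control decision. To our knowledge, the infinite-step problem had not been settled for a strictly less informed adversary.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Event sets & Opacity type & Result\\
\midrule
\cite{Dubreil} & $\Sigma_a,\Sigma_c\subseteq\Sigma_s$ & Current-state & Decidable\\
\cite{SabooriC} & $\Sigma_c\subseteq\Sigma_s=\Sigma_a$ & Infinite-step & Decidable\\
\cite{Xie} & $\Sigma_s=\Sigma_a$ & Infinite-step & Decidable\\
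\midrule
Theorem~\ref{thm:neutral} & $\Sigma_s=\Sigma$ & Infinite-step, neutral states & Undecidable\\
Theorem~\ref{thm:grid} & $\Sigma_a\subseteq\Sigma_s$ & Infinite-step & Undecidable\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & $\Sigma_a,\Sigma_c\subseteq\Sigma_s$ & Infinite-step & 3EXPTIME-complete\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & $\Sigma_s=\Sigma$ & Infinite-step & 2EXPTIME-complete\\
\bottomrule
\end{tabular}
\caption{Opacity control against a supervisor-aware adversary. There are no neutral states unless they are mentioned.}\label{tab}
\end{table}

Badouel et al.~\cite{Badouel} showed that optimal control need not be regular when there are several adversaries; our results use only one. Tong et al.~\cite{Tong} and Cui et al.~\cite{Cui} study adversaries that do not know the supervisor in advance.

\section{Simulating a Queue: Plants with Neutral States}
A pair $(u,w)$ can be read as a queue. The queue's contents are the part of $w$ after $u$, so lengthening $u$ deletes from the front and lengthening $w$ appends at the back. We build a plant in which the only way to cover one such pair raises the next.

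\subsection{Technical developments}
A \emph{tag system} consists of an alphabet $A$, a partial map $h:A\to A^*$ and an initial word $v_0$. If $v_i=xx'y$ with $x,x'\in A$ and $h(x)$ defined, then $v_{i+1}=y\,h(x)$. Otherwise the system halts at $v_i$.

Cocke and Minsky~\cite{CM} effectively simulate any Turing machine by a tag system. Each configuration is encoded by one word, and each machine step becomes a nonempty finite sequence of tag steps. Leaving $h$ undefined for halting states makes halting correspond to halting. The Turing machines that halt and those that repeat a configuration are recursively inseparable: no decidable set contains one class and avoids the other. Hence:
\begin{enumerate}
\item[(T1)] the tag systems that halt and those that repeat a word are recursively inseparable;
\item[(T2)] for some fixed $(A,h)$, the set of initial words that lead to halting is undecidable.
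\end{enumerate}

Given a tag system, let $\Sigma_a=A\cup\{\sharp_0,\sharp_1\}$, let $\Sigma_s=\Sigma=\Sigma_a\cup\{\alpha,\beta_0,\beta_1,\gamma,\nu,c\}$, and let $\Sigma_c=\{c\}$. A word $u\in A^*$ has \emph{phase} $j\in\{0,1\}$ if $|u|\equiv2j\pmod4$. The plant generates the prefixes of the following strings:
\begin{align*}
&\alpha\,v_0\,\sharp_0, \tag{A1}\\
&\beta_j\,y\,\sharp_{1-j}, \tag{A2}\\
&\gamma\,u\,\nu\,xx'y\,c\,\sharp_j, \tag{A3}\\
&\gamma\,u\,\nu\,xx'y\,c\,h(x)\,\sharp_{1-j}. \tag{A4}
\end{align*}
Here $j\in\{0,1\}$, $y\in A^*$, the word $u$ has phase $j$, and $x,x'\in A$ with $h(x)$ defined. The secret strings are $\alpha$ and the strings $\gamma u\nu xx'$. The non-secret strings are $\beta_ju$ and $\gamma u\nu$, for $u$ of phase $j$. All other strings are neutral.

Call a pair $(u,w)$ \emph{critical} if $u$ has phase $j$ and $w$ ends with $\sharp_j$.

\begin{lemma}[Only critical pairs matter]\label{lem:critical}
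Let $K$ be any closed-loop language of this plant.
\begin{enumerate}
\item[(a)] Every non-critical pair raised in $K$ is covered in $K$.
\item[(b)] The critical pairs raised in $K$ are $(\epsilon,v_0\sharp_0)$ and, for each string $\gamma u\nu xx'yc\in K$ with $u$ of phase $j$, the pair $(uxx',\,uxx'y\,h(x)\sharp_{1-j})$.
\item[(c)] A critical pair $(u,uv\sharp_j)$ is covered in $K$ if and only if $\gamma u\nu vc\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first component of a raised pair $(u,w)$ is a word over $A$ of even length, so it has a phase $j$. If the pair is not critical, then $w\in A^*\cup A^*\sharp_{1-j}$. The string $\beta_jw$ covers the pair. It belongs to $K$ because it contains no controllable event.

(b) A critical pair ends with a marker, so only a complete string in (A1), (A3) or (A4) can raise it. The string (A1) is always in $K$. The strings (A3) and (A4) are in $K$ exactly when their prefix ending in $c$ is. Their secret prefix has observation $uxx'$, which has phase $1-j$. So (A4) raises a critical pair and (A3) does not.

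(c) The non-secret strings with observation $u$ are $\beta_ju$ and $\gamma u\nu$. The first has no continuation ending in $\sharp_j$. The second has such continuations only in (A3). The only possible cover is therefore $\gamma u\nu vc\sharp_j$, and $\sharp_j$ is uncontrollable. \qed
\end{proof}

\subsection{Proof of undecidability}
\begin{theorem}[Neutral states make the problem undecidable]\label{thm:neutral}
Consider the instances of Problem~\ref{prob} with $\Sigma_s=\Sigma$ and $|\Sigma_c|=1$, with neutral states allowed. Those with no solution and those with a finite-state solution are recursively inseparable. In particular, the existence of a solution and the existence of a finite-state solution are both undecidable.
\end{theorem}
\begin{proof}
Let $u_i$ be the word formed by the $2i$ letters deleted in the first $i$ steps of the tag system, and put
\[
O_i=(u_i,\ u_iv_i\,\sharp_{i\bmod2}),\qquad r_i=\gamma\,u_i\,\nu\,v_i .
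\]
If $v_i=xx'y$ with $h(x)$ defined, then $u_{i+1}=u_ixx'$ and $u_{i+1}v_{i+1}=u_iv_ih(x)$. The critical pair that Lemma~\ref{lem:critical}(b) associates with $r_ic$ is therefore $O_{i+1}$.

Suppose that a closed-loop language $K$ is infinite-step opaque. The pair $O_0$ is raised in $K$. If $O_i$ is raised, then $r_ic\in K$ by Lemma~\ref{lem:critical}(c). Since $r_ic\in L(G)$, the tag system does not halt at $v_i$, and $O_{i+1}$ is raised. By induction, the tag system never halts.

Conversely, suppose that it never halts, and enable $c$ exactly after the strings $r_0,r_1,\dots$. The critical pairs raised are exactly the $O_i$, and each is covered. By Lemma~\ref{lem:critical}(a), this supervisor is a solution.

If the tag system repeats a word, then the sequence $(v_i)$ and the sequence of deleted letters are eventually periodic. The set $\{r_i:i\ge0\}$ is then a finite union of single strings and languages $\gamma yy_1^*y_2\nu v$, so the solution is finite-state. The theorem follows from (T1). \qed
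\end{proof}

\subsection{Discussion}
The construction also rules out two ways around the theorem: computing the best control decision online, and replacing the infinite delay by a sufficiently long one. For verification, a delay of $2^n-2$ is enough~\cite{YL}.

\begin{corollary}\label{cor:online}
Under full observation, with neutral states allowed:
\begin{enumerate}
\item[(a)] there is a fixed instance that has a maximally permissive solution, but no computable one;
\item[(b)] no computable function $k(\cdot)$ of the instance has the property that enforceability of $k(\cdot)$-step opacity implies enforceability of infinite-step opacity.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Use the pair $(A,h)$ of (T2) and omit (A1). Always disabling $c$ is now a solution. Under full observation a union of closed-loop languages is a closed-loop language, and unions preserve opacity. So there is a largest opaque closed-loop language $K^\uparrow$. Apply the two directions of the preceding proof to an arbitrary initial word $v$, starting from $r_0c=\gamma\nu vc$. They show that $\gamma\nu vc\in K^\uparrow$ if and only if the tag system never halts from $v$. Thus $K^\uparrow$ is not recursive.

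(b) Suppose that the tag system reaches a word $v_i$ with $|v_i|\ge k$. Enable $c$ only after $r_0,\dots,r_{i-1}$. The only raised pair left uncovered is $O_i$, whose delay is $|v_i|+1>k$. So $k$-step opacity is enforceable. If the function existed, a halting tag system could therefore reach only words shorter than a computable bound, and halting would be decidable. \qed
\end{proof}

\section{Simulating a Grid: Unobservable Controllable Events}
We now exclude neutral states and drop the assumption $\Sigma_c\subseteq\Sigma_s$. The supervisor can then be forced to make exclusive choices. Each past instant will tie together the choices made along two different supervisor histories.

\subsection{Technical developments}
A \emph{domino system} is a nonempty finite set $T$ with relations $R_h,R_v\subseteq T^2$. A \emph{tiling} is a map $\lambda:\mathbb N^2\to T$ such that, for all $i,j$,
\[
(\lambda(i,j),\lambda(i+1,j))\in R_h,\qquad(\lambda(i,j),\lambda(i,j+1))\in R_v .
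\]
It is \emph{periodic} if for some $p\ge1$ it depends only on $i$ and $j$ modulo $p$. The domino systems with no tiling and those with a periodic tiling are recursively inseparable~\cite{GK}; see also~\cite[Section~3.1]{BGG}.

Given a domino system, introduce \emph{check events} $e_0$ and $e_{xy}$ for $(x,y)\notin R_h$. The alphabet $\Sigma_a$ consists of the check events, a clock event $\tau$ and an error event $\bot$. Let $\Sigma_s=\Sigma_a\cup\{b\}$. The other events are $\nu$ and $c_x$ for $x\in T$, and only the $c_x$ are controllable. The plant generates the prefixes of the following strings, for all $i,j\ge0$:
\begin{align*}
&\tau^i\,\nu\,e &&\text{for every check event }e, \tag{B1}\\
&\tau^i\,\nu\,b\,\tau^j\,c_{x'}\,\tau\,e &&\text{for }e=e_0,\text{ or }e=e_{xy}\text{ with }x'\ne x, \tag{B2}\\
&\tau^i\,\nu\,\tau\,b\,\tau^j\,c_{y'}\,e_{xy} &&\text{for }y'\ne y, \tag{B3}\\
&\tau^i\,b\,\tau^j\,c_x\,c_y\,\bot &&\text{for }x\ne y, \tag{B4}\\
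&\tau^i\,b\,\tau^j\,c_x\,\tau\,c_y\,\bot &&\text{for }(x,y)\notin R_v. \tag{B5}
\end{align*}
A string is non-secret if it ends with $\nu$ or with a check event. Every other string is secret.

\subsection{Proof of undecidability}
\begin{theorem}[Unobservable control makes the problem undecidable]\label{thm:grid}
Consider the instances of Problem~\ref{prob} with no neutral states and $|\Sigma_s\setminus\Sigma_a|=1$, with $\Sigma_c\not\subseteq\Sigma_s$ allowed. Those with no solution and those with a finite-state solution are recursively inseparable. In particular, both existence problems are undecidable.
\end{theorem}
\begin{proof}
For a supervisor $f$, put $K=L(f/G)$ and
\[
\Lambda(i,j)=\{x\in T: c_x\in f(\tau^ib\tau^j)\}.
\]
A string ending in $\bot$ is secret, and no non-secret string has the same observation. So a solution must exclude (B4) and (B5). Since the $c_x$ are unobservable, these strings are excluded exactly when
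\begin{equation}\label{eq:vertical}
|\Lambda(i,j)|\le1\quad\text{and}\quad\Lambda(i,j)\times\Lambda(i,j+1)\subseteq R_v\qquad\text{for all }i,j.
\end{equation}

Assume \eqref{eq:vertical}. By (B1), the observations of $K$ are exactly the words $\tau^t$ and $\tau^te$, with $t\ge0$ and $e$ a check event. We apply Lemma~\ref{lem:all}. The pair $(\tau^i,\tau^t)$ is covered by $\tau^i\nu b\tau^{t-i}$. The pairs $(\tau^t,\tau^te)$ and $(\tau^te,\tau^te)$ are covered by $\tau^t\nu e$. These covers contain no controllable event, so they belong to $K$.

The remaining pairs have the form $(\tau^i,\tau^{i+j+1}e)$ with $j\ge0$. A cover must begin with $\tau^i\nu$, so it is a string in (B2) or (B3) with these values of $i$ and $j$. The controllable event in (B2) is decided at $\tau^ib\tau^j$, and the one in (B3) is decided at $\tau^{i+1}b\tau^j$. Consequently:
\begin{itemize}
\item for $e=e_0$, the pair is covered if and only if $\Lambda(i,j)\ne\emptyset$;
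\item for $e=e_{xy}$, it is covered if and only if $\Lambda(i,j)$ contains a tile other than $x$ or $\Lambda(i+1,j)$ contains a tile other than $y$.
\end{itemize}
Together with \eqref{eq:vertical}, this shows that $f$ is a solution if and only if $\Lambda(i,j)=\{\lambda(i,j)\}$ for some tiling $\lambda$. For a periodic tiling, such a supervisor need only count $i$ and $j$ modulo $p$. \qed
\end{proof}

\section{Synthesizing Supervisors in the Remaining Case}
In this section we assume $\Sigma_a,\Sigma_c\subseteq\Sigma_s$. We first show that it suffices to choose a set of supervisor estimates for each observation of the adversary. We then make these choices in a finite game. The first step follows the idea of Dubreil et al.~\cite{Dubreil}, and the use of a family of delayed estimates follows Xie et al.~\cite{Xie}.

\subsection{Technical developments}
Let $H=(Z,\Sigma_s,\xi,z_0)$ be the accessible observer of $G$ for $\Sigma_s$. Thus $L(H)=P_s(L(G))$, and a word $y\in L(H)$ leads to the state
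\[
z(y)=\{\delta(q_0,r):r\in L(G),\ P_s(r)=y\}.
\]
The accessible states of $G\,\|\,H$ form the set $V=\{(q,z):q\in z\in Z\}$. We have $|Z|\le|V|\le n2^n$, and $|V|\le n$ under full observation.

Call $J\subseteq L(H)$ \emph{admissible} if it is nonempty, prefix-closed, and closed under appending uncontrollable events within $L(H)$. Because unobservable events cannot be disabled, whether a string of $L(G)$ survives supervision depends only on its projection to $\Sigma_s$. Hence every closed-loop language has the form
\[
K(J)=L(G)\cap P_s^{-1}(J)
\]
with $J$ admissible. Conversely, $K(J)$ is obtained by enabling $\sigma\in\Sigma_c$ after $y$ exactly when $y\sigma\in J$. Unions preserve admissibility and opacity, so every solvable instance has a maximally permissive solution.

Call the events of $\Sigma_s\setminus\Sigma_a$ \emph{hidden}. For $B,D\subseteq Z$, say that $B$ \emph{grows from} $D$ if
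\begin{enumerate}
\item[(S1)] every state of $B$ can be reached from $D\cap B$ by a path of hidden events that stays in $B$; and
\item[(S2)] no uncontrollable hidden event leads from $B$ to $Z\setminus B$.
\end{enumerate}

\begin{definition}[Schedule]
A set $B\subseteq Z$ is \textbf{initial} if it contains $z_0$ and grows from $\{z_0\}$. For $\sigma\in\Sigma_a$, a set $B'$ is a \textbf{$\sigma$-successor} of $B$ if it grows from $\xi(B,\sigma)$ and, when $\sigma$ is uncontrollable, contains $\xi(B,\sigma)$. A \textbf{schedule} is a family $\mathbf B=(B_w)_{w\in\Sigma_a^*}$ in which $B_\epsilon$ is initial and each $B_{w\sigma}$ is a $\sigma$-successor of $B_w$.
\end{definition}

For a schedule $\mathbf B$, let $J_{\mathbf B}$ consist of the words $y\in L(H)$ such that $z(y')\in B_{P_a(y')}$ for every $y'\le y$. For an admissible $J$, let $\mathbf B^J$ be the family
\[
B^J_w=\{z(y):y\in J,\ P_a(y)=w\}.
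\]

\begin{lemma}[Schedules suffice]\label{lem:schedule}
\begin{enumerate}
\item[(a)] If $\mathbf B$ is a schedule, then $J_{\mathbf B}$ is admissible and $\mathbf B^{J_{\mathbf B}}=\mathbf B$.
\item[(b)] If $J$ is admissible, then $\mathbf B^J$ is a schedule and $K(J)\subseteq K(J_{\mathbf B^J})$. After each observation, these two languages reach the same set of plant states.
\item[(c)] If there are no neutral states and $K(J)$ is infinite-step opaque, then so is $K(J_{\mathbf B^J})$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $J_{\mathbf B}$ contains $\epsilon$ and is prefix-closed. It is closed under uncontrollable hidden events by (S2), and under uncontrollable events of $\Sigma_a$ by the definition of a successor. By definition, its words with observation $w$ lead into $B_w$. By (S1) and induction on $|w|$, they reach every state of $B_w$.

(b) Prefix-closure of $J$ gives (S1). Closure under uncontrollable events gives (S2) and the requirement on uncontrollable $\sigma$. Clearly $J\subseteq J_{\mathbf B^J}$. The plant states that $K(J)$ reaches with observation $w$ form the union of the estimates in $B^J_w$. By (a), the same is true of $K(J_{\mathbf B^J})$.

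(c) By (b), the larger language has the same observations as the smaller one and contains all of its covers. Apply Lemma~\ref{lem:all}. \qed
\end{proof}

Part (c) is the step that fails with neutral states, since an added string can raise a new pair without adding a new observation.

\subsection{The synthesis algorithm}
For $B\subseteq Z$, let $V_B=\{(q,z)\in V:z\in B\}$. For $X\subseteq V$, let $X\sigma$ be the set of $\sigma$-successors of $X$ in $G\,\|\,H$. Let $\mathrm{cl}_B(X)$ be the set of states reachable from $X\cap V_B$ by paths that stay in $V_B$ and use no event of $\Sigma_a$. Finally, put
\[
N(B)=\mathrm{cl}_B\big(\{(q,z)\in V_B:q\in Q_{NS}\}\big).
\]

We define a game whose positions are pairs $(B,\mathcal F)$ with $B\subseteq Z$ and $\mathcal F\subseteq2^V$. The controller begins by choosing an initial set $B$, which gives the position $(B,\{N(B)\})$. At a position $(B,\mathcal F)$ the environment chooses $\sigma\in\Sigma_a$ and the controller chooses a $\sigma$-successor $B'$ of $B$. The next position is
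\begin{equation}\label{eq:update}
\big(B',\ \{\mathrm{cl}_{B'}(F\sigma):F\in\mathcal F\}\cup\{N(B')\}\big).
\end{equation}
A position is \emph{safe} if $B=\emptyset$ or $\emptyset\notin\mathcal F$. The controller wins a play if all of its positions are safe. The algorithm has three steps.
\begin{enumerate}
\item Compute the largest set $W$ of safe positions from which, for every $\sigma\in\Sigma_a$, some choice leads back into $W$.
\item If no initial choice leads into $W$, report that there is no solution.
\item Otherwise, always make the largest choice that leads into $W$. The supervisor stores the current position and the state $z$ of $H$. It enables $\sigma\in\Sigma_c$ when $\xi(z,\sigma)$ belongs to the current set $B$, if $\sigma$ is hidden, or to the chosen $\sigma$-successor, if $\sigma\in\Sigma_a$.
\end{enumerate}

\subsection{Proof of correctness and time complexity analysis}
\begin{theorem}[Synthesis]\label{thm:upper}
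Suppose that there are no neutral states and that $\Sigma_a,\Sigma_c\subseteq\Sigma_s$. The algorithm decides Problem~\ref{prob}, and for every solvable instance it returns a finite-state maximally permissive solution. Up to a polynomial factor in $|\Sigma|$, it takes time $2^{2^{2^{O(n)}}}$, and time $2^{2^{O(n)}}$ under full observation.
\end{theorem}
\begin{proof}
The controller's strategies correspond to schedules. Fix a schedule $\mathbf B$ and put $K=K(J_{\mathbf B})$. Let $F_{u,w}\subseteq V$ be the set of states reached by the strings of $K$ that cover $(u,w)$.

By Lemma~\ref{lem:schedule}(a), the strings of $K$ with observation $w$ reach exactly $V_{B_w}$. A cover of $(w,w)$ is a non-secret string with observation $w$, followed by events outside $\Sigma_a$. For $u\le w$, a cover of $(u,w\sigma)$ is a cover of $(u,w)$, followed by $\sigma$ and then by events outside $\Sigma_a$. Therefore
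\[
F_{w,w}=N(B_w),\qquad F_{u,w\sigma}=\mathrm{cl}_{B_{w\sigma}}(F_{u,w}\,\sigma).
\]
By \eqref{eq:update}, the position reached after $w$ is $(B_w,\{F_{u,w}:u\le w\})$. Since $B_w\ne\emptyset$ exactly when $w\in P_a(K)$, Lemma~\ref{lem:all} shows that $\mathbf B$ wins if and only if $K$ is infinite-step opaque. By Lemma~\ref{lem:schedule}(c), a solution exists if and only if some schedule wins. This proves Steps 1 and 2 correct.

Suppose that the instance is solvable. Let $K(J^\uparrow)$ be the largest opaque closed-loop language and put $\mathbf B^\uparrow=\mathbf B^{J^\uparrow}$. By Lemma~\ref{lem:schedule}(b,c) and maximality, $\mathbf B^\uparrow$ wins and generates $K(J^\uparrow)$. Every winning schedule $\mathbf B$ has $J_{\mathbf B}\subseteq J^\uparrow$, so $B_w\subseteq B^\uparrow_w$ for all $w$ by Lemma~\ref{lem:schedule}(a).

Consider the position that $\mathbf B^\uparrow$ reaches after $w$, and any $\sigma$-successor $B'$ that leads from it into $W$. Modify $\mathbf B^\uparrow$ by choosing $B'$ at $w\sigma$ and staying in $W$ on all extensions of $w\sigma$. The result is a winning schedule, so $B'\subseteq B^\uparrow_{w\sigma}$. The set $B^\uparrow_{w\sigma}$ itself leads into $W$, so it is the largest such choice. The same argument applies to the initial choice. Step 3 is thus well defined and follows $\mathbf B^\uparrow$.

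There are at most $2^{|Z|+2^{|V|}}$ positions, each with at most $|\Sigma|2^{|Z|}$ moves. The set $W$ is computed in time polynomial in the size of the game by repeatedly deleting positions. The bounds on $|V|$ complete the proof. \qed
\end{proof}

Dropping $\mathcal F$ gives the comparison with bounded delays. For current-state opacity without neutral states this is the case solved in~\cite{Dubreil}.

\begin{proposition}\label{prop:cso}
Suppose that $\Sigma_a,\Sigma_c\subseteq\Sigma_s$, with neutral states allowed. Enforceability of current-state opacity is in 2EXPTIME, and in EXPTIME under full observation. Enforceability of $k$-step opacity is decidable for any given $k$.
\end{proposition}
\begin{proof}
Current-state opacity depends only on the set of plant states reached after each observation, so schedules suffice by Lemma~\ref{lem:schedule}(b). Use the positions $B\subseteq Z$, and call $B$ safe if $\bigcup B$ avoids $Q_S$ or meets $Q_{NS}$.

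For $k$-step opacity, extend the plant state with two flags for each of the last $k+1$ prefixes of the observation. They record whether a secret state and whether a non-secret state was visited with that observation. Then $k$-step opacity is also a condition on $\bigcup B$. \qed
\end{proof}

\subsection{Worked example}
Each set in $\mathcal F$ is a subset of the current estimate $V_B$, in the spirit of the subobservers of~\cite{Moulton}. Our algorithm ranges over the possible subsets rather than relabelling one fixed observer. The following example shows why. Take full observation, $\Sigma_a=\{a,b,d\}$, $\Sigma_c=\{c\}$, initial state $0$, and the transitions
\[
0\xrightarrow{c}1,\quad0\xrightarrow{u}2,\quad0\xrightarrow{a,b}3,\quad1\xrightarrow{a}4,\quad2\xrightarrow{b}4,\quad1\xrightarrow{d}5 .
\]
States $3$ and $5$ are secret and the others are non-secret. The initial sets are $\{0,2\}$ and $\{0,1,2\}$. From the first, $a$ forces the set $\{3\}$. From the second, $d$ forces the set $\{5\}$. So there is no solution, even for current-state opacity.

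The relabelling procedure in the arXiv version of~\cite{Moulton} removes states $5$ and $1$. It keeps the estimate $\{3,4\}$, because state $4$ is still reached by $ub$. It then returns the supervisor that disables $c$, under which the observation $a$ reveals state $3$. The hypothesis of Lemma~5 of that paper fails here: $ca$ and $ub$ reach the same state of the composition, but only one of them is removed. None of our results uses that procedure.

\section{Proving That the Bounds Are Tight}

\subsection{Technical developments}
Without neutral states, every past instant needs a cover. A cover can run an automaton on everything observed since that instant, which suggests the following game.

\begin{definition}[Factor game]
Let $A$ be a finite set, and let $\mathcal N$ be a nondeterministic finite automaton over $\{\triangleright\}\cup(A\times\{0,1\})$ that has one initial state and accepts $\epsilon$. A play starts with $\triangleright$. In each round Eve chooses $x\in A$, Adam then chooses $d\in\{0,1\}$, and the letter $(x,d)$ is appended. Eve wins if $\mathcal N$ accepts every finite contiguous subword, or \emph{factor}, of the infinite play.

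The game is \textbf{succinct} if the states of $\mathcal N$ are the strings in $\{0,1\}^m$, a state is accepting when its first bit is $1$, and the transitions on each letter $\ell$ are given by a formula $\theta_\ell(p,p')$ in conjunctive normal form.
\end{definition}

\begin{lemma}\label{lem:factor}
Deciding whether Eve has a winning strategy is 2EXPTIME-hard for factor games, and 3EXPTIME-hard for succinct factor games.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Proof of hardness}
\begin{theorem}[Exact complexity]\label{thm:lower}
With no neutral states and $\Sigma_a,\Sigma_c\subseteq\Sigma_s$, Problem~\ref{prob} is 3EXPTIME-complete. With no neutral states and $\Sigma_s=\Sigma$, it is 2EXPTIME-complete.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives membership. We reduce from the two kinds of factor game.

\textbf{Full observation.} Let $\Sigma_a$ consist of the letters of $\mathcal N$ and two probes, $?$ and $!$. The other events are $\nu$, one event for each state of $\mathcal N$, and $c_x$ for $x\in A$. Only the $c_x$ are controllable. Define a morphism by $\widehat{\triangleright}=\triangleright$ and $\widehat{(x,d)}=c_x\,(x,d)$. For every nonempty finite prefix $w$ of a play, the plant generates the prefixes of
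\begin{align*}
&\hat w\,?,\qquad\hat w\,c_x\,?,\qquad\hat w\,! &&\text{for }x\in A, \tag{C1}\\
&\hat u\,\nu\,\hat v\,? &&\text{for }w=uv, \tag{C2}\\
&\hat u\,\nu\,p_0\,\hat\ell_1\,p_1\cdots\hat\ell_k\,p_k\,! &&\text{for }w=u\ell_1\cdots\ell_k. \tag{C3}
\end{align*}
In (C3), $p_0,\dots,p_k$ ranges over the accepting runs of $\mathcal N$ on $\ell_1\cdots\ell_k$. A string is non-secret if it ends with $\nu$, with $!$, or with $c_x?$ for some $x$. All other strings are secret. The plant has polynomial size.

Let $K$ be the closed-loop language of a solution. Eve maintains the invariant $\hat w\in K$, which holds for $w=\triangleright$. Given the invariant, the secret string $\hat w?$ is in $K$. The only non-secret strings with its observation are the strings $\hat wc_x?$, so $\hat wc_x\in K$ for some $x$. Eve plays this $x$. Both events $(x,0)$ and $(x,1)$ are uncontrollable, so the invariant is preserved.

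The invariant also gives $\hat w!\in K$. By Lemma~\ref{lem:all}, for every factorization $w=uv$ the pair $(u,w!)$ is covered. A cover begins with $\hat u\nu$ and ends with $!$, so it is of type (C3), and $\mathcal N$ accepts $v$. Hence Eve wins.

Conversely, given a winning strategy, enable only the event $c_x$ that it prescribes for the adversary's observation so far. The nonempty observations of the closed loop are $w$, $w?$ and $w!$, where $w$ is consistent with the strategy. For $u\le w$, the pairs $(u,w)$ and $(u,w?)$ are covered using (C2). The pair $(u,w!)$ is covered by (C3), because the strategy wins. The pairs $(w?,w?)$ and $(w!,w!)$ are covered by (C1), and $(\epsilon,\epsilon)$ is covered by $\nu$. By Lemma~\ref{lem:all}, the supervisor is a solution.

\textbf{Partial observation.} For a succinct game, spell each state $p_i$ in (C3) as a block of $m$ events from a new two-letter alphabet. These two events are controllable and belong to $\Sigma_s\setminus\Sigma_a$. In (C3) we now require only that $p_0$ is the initial state and that the first bit of $p_k$ is $1$.

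To check the transitions, add an uncontrollable event $\bot\in\Sigma_a$, and an uncontrollable event $\mu_{\ell,C}$ for each clause $C$ of each $\theta_\ell$. The events $\mu_{\ell,C}$ are the only ones outside $\Sigma_s$. Add the prefixes of
\[
r\,\mu_{\ell,C}\,p\,\hat\ell\,p'\,\bot \tag{C4}
\]
whenever $r\,p\,\hat\ell\,p'$ is a prefix of a string in (C3), $p$ and $p'$ are complete blocks, and $(p,p')$ falsifies $C$. All strings containing an event $\mu_{\ell,C}$ are secret. The plant still has polynomial size. It stores a position in a block, a clause, and finitely many flags, including whether the clause has been satisfied.

Suppose that a closed loop contains a string in (C3) with an illegal transition. The supervisor can neither observe nor disable $\mu_{\ell,C}$, so the closed loop also contains a string in (C4). That string reveals the secret, since no non-secret string contains $\bot$. Thus a solution permits only genuine accepting runs in (C3), and Eve's strategy is obtained as before.

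Conversely, given a winning strategy, control the $c_x$ as before. Enable a bit exactly when the block being written can still be completed to the initial state, for the first block, or to a successor of the preceding state, for later blocks. All genuine runs remain possible and $\bot$ never occurs. The permitted prefixes of (C4) add no observations, because deleting $\mu_{\ell,C}$ from one gives a permitted prefix of (C3). The earlier covers and Lemma~\ref{lem:all} show that this supervisor is a solution. \qed
\end{proof}

\subsection{Discussion}
Theorems~\ref{thm:neutral} and~\ref{thm:lower}, Proposition~\ref{prop:cso} and the time hierarchy theorem give an unconditional separation between the notions.

\begin{corollary}
Assume $\Sigma_a,\Sigma_c\subseteq\Sigma_s$. With neutral states allowed, there is no computable reduction from infinite-step opacity control to current-state opacity control. Without neutral states there is no polynomial-time reduction, either between the general problems or between their full-observation cases.
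\end{corollary}

There is no conflict with the transformations of~\cite{Balun}. They preserve the opacity of one given plant. A reduction between control problems must also account for every sublanguage that a supervisor could leave behind.

\section{Conclusion}
We have classified the infinite-step opacity control problem for deterministic supervisors and a supervisor-aware adversary that observes no more than the supervisor. Allowing either neutral states or unobservable controllable events makes the problem undecidable, also for finite-state supervisors. When both are excluded, a finite-state maximally permissive supervisor can be computed whenever a solution exists. The decision problem is then 3EXPTIME-complete, and 2EXPTIME-complete under full observation.

Nested observations therefore do not by themselves make opacity control decidable, and modelling choices that are harmless for verification can determine whether synthesis is possible at all. Future work could consider nondeterministic supervisors, and could seek structural conditions on the plant under which neutral states can be handled.

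\appendix
\section{Omitted Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:factor}]
We use the standard encoding of computations with binary addresses. The private choice of a place to check is in the spirit of Reif~\cite{Reif}.

Alternating machines with exponential space decide exactly 2EXPTIME, and those with doubly exponential space decide exactly 3EXPTIME~\cite{CKS}. Fix such a machine and a nonempty input $I$. Let the machine use $M-2$ cells, where $M=2^N>|I|+2$ and $N$ is polynomial or exponential in $|I|$, respectively. We may assume that branching is binary and that all computations halt. Let accepting configurations repeat forever. Then $I$ is accepted if and only if the existential player can avoid the rejecting state forever.

Write a computation as $\#C_0\#C_1\#\cdots=\beta_0\beta_1\cdots$, with the machine state attached to the scanned cell. Attach to position $t$ a bit $e_t$ chosen by Eve and a bit $d_t$ chosen by Adam. Only the bits at a scanned cell matter. There, $e_t$ selects the transition in an existential state and $d_t$ selects it in a universal state. Put $\zeta_t=(\beta_t,e_t,d_t)$. Corresponding cells of consecutive configurations are $M-1$ positions apart. So, for a fixed local rule $g$, the sequence is the computation selected by these bits exactly when
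\begin{equation}\label{eq:rule}
\beta_0\cdots\beta_{M-1}=\#C_0\#\qquad\text{and}\qquad\beta_{t+M}=g(\zeta_t,\zeta_{t+1},\zeta_{t+2})\quad(t\ge0).
\end{equation}

Eve's letters are two \emph{address bits} and the \emph{cell letters} $(\beta,e)$. A play is \emph{well formed} if $\triangleright$ is followed by blocks $0,1,2,\dots$ of the following form. Block $t$ consists of the $N$-bit address $t\bmod M$, most significant bit first, followed by $(\beta_t,e_t)$. Adam's answer to the cell letter is $d_t$, and his other answers are ignored. We forbid four kinds of factor.
\begin{enumerate}
\item[(F1)] A factor of length $N+2$ that does one of the following.
\begin{itemize}
\item It begins with $\triangleright$ and does not continue with $N$ zeros and a cell letter.
\item It begins with a cell letter and does not end with one.
\item It begins with an address bit $x$ and does not end with the address bit $x\oplus\kappa$. Here $\kappa=1$ exactly when all address bits after the first letter and before the next cell letter are $1$.
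\end{itemize}
\item[(F2)] A factor that consists of $\triangleright$ and complete blocks, contains exactly one zero address, and ends with a symbol different from the corresponding symbol of $\#C_0\#$.
\item[(F3)] A factor that ends with a cell letter containing the rejecting state.
\item[(F4)] A factor that consists of $\triangleright$ or a cell letter, followed by complete blocks $t,\dots,t'$, such that $t'\ge t+3$, exactly one of the blocks $t+1,\dots,t'$ has address zero, $\beta_{t'}\ne g(\zeta_t,\zeta_{t+1},\zeta_{t+2})$, and blocks $t$ and $t'$ have equal addresses.
\end{enumerate}
By induction on the blocks, a play avoids (F1) exactly when it is well formed. In a well-formed play, the two address conditions in (F4) say that $t'=t+M$. So avoiding (F2) and (F4) is equivalent to \eqref{eq:rule}. Eve can therefore avoid all forbidden factors if and only if $I$ is accepted.

It remains to build $\mathcal N$. It must reject every factor in (F1) and classify the factors of well-formed plays correctly. Conditions (F1)--(F3), and all parts of (F4) except equality of addresses, can be tested deterministically. The tests need finitely many flags and a constant number of counters bounded by $N+|I|+2$. For (F2), the expected symbol is determined by the block number, capped at $|I|+1$, and by whether the last address consists of ones.

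The automaton runs these tests and also guesses an index $k\le N$. It stores the $k$th bit of the first address and the $k$th bit of the most recent address. It accepts when (F1)--(F3) do not apply and either one of the tested parts of (F4) fails or the two stored bits differ. This gives the required classification, and $\epsilon$ is accepted.

A state of $\mathcal N$ takes $O(\log(N+|I|))$ bits, and its transitions can be tested in time polynomial in this length and in $|I|$. If $N$ is polynomial, then $\mathcal N$ can be written out in polynomial time. If $N$ is exponential, then each transition relation has a polynomial-time constructible Boolean circuit. Add the circuit's gate values to the target state, and put an acceptance flag in its first bit. Correctness of the gates, of the output and of the flag is expressed by a polynomial-size formula $\theta_\ell$ in conjunctive normal form, which ignores the added bits of the source state. This gives an equivalent succinct game. \qed
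\end{proof}

\end{document}
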